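# THE LIMITS OF VALIDATION FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A solution of a mixed complementarity problem is often validated from one function value and from bounds on the difference quotients throughout a box, the off-diagonal quotients being bounded in absolute value only. We ask whether one can tell when such data guarantee a solution in the box. The data are rational and the dimension is part of the input. The question is decidable if the comparison matrix of the bounds is a possibly singular M-matrix, and also for systems of equations. We prove that it becomes undecidable, even for the standard nonlinear complementarity problem, when the M-matrix condition is relaxed by an arbitrarily small diagonal shift. For the same class, the gap version with a residual tolerance written in binary is NEXP-complete.

**Key words:** *complementarity problem, validated solution, M-matrix, undecidability, word problem*

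**Mathematics Subject Classification:** *90C33, 65G20, 03D35, 68Q17*

---

## 1 Introduction

Let $l\in(R\cup\{-\infty\})^n$ and $u\in(R\cup\{\infty\})^n$ satisfy $l<u$. A point $x\in R^n$ solves the mixed complementarity problem MCP$(l,u,F)$ if its residual

$$\mathrm{res}_F(x):=\|x-\mathrm{median}\{l,u,x-F(x)\}\|_\infty$$

vanishes. The case $l=0$, $u=\infty$ is the standard nonlinear complementarity problem, see [10].

Tests which prove that a box contains a solution were given by Alefeld, Chen and Potra [1, 2], Alefeld and Wang [4], and Niu and Wang [17]. The enclosures in [17] use only one value of $F$ and bounds on its difference quotients, so their conclusions hold for every function with the same value and bounds. The tests are sufficient conditions. In this paper we ask whether any test can be both necessary and sufficient.

The *data* $\mathcal D$ consist of $l$, $u$, a bounded interval vector $[z]$, a point $\hat x\in[z]$, a vector $r$, and constants $\gamma_{ij}\ge0$ and $\gamma'_{ii}>0$ with $\gamma_{ii}\le\gamma'_{ii}$. All finite entries are rational. We call $F:[z]\to R^n$ *admissible* if it fulfills the following conditions.

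**Assumption 1.1.** $F(\hat x)=r$, and for all $x,y\in[z]$ which differ exactly in the $j$-th component,

$$\frac{F_i(x)-F_i(y)}{x_j-y_j}\in[a_{ij}]:=\begin{cases}[-\gamma_{ij},\gamma_{ij}]&\text{if } j\ne i,\\ [\gamma_{ii},\gamma'_{ii}]&\text{if } j=i.\end{cases}$$

These are the bounds of [17, Assumption 1.1], required here for all such pairs and not only for those attached to $\hat x$. They hold in this form whenever they come from bounds on partial derivatives, as in both applications in [17].

We call $\mathcal D$ *conclusive* if MCP$(l,u,F)$ has a solution in $[z]$ for every admissible $F$. Equivalently, the number

$$\mu(\mathcal D):=\sup_{F\text{ admissible}}\ \min_{x\in[z]}\ \mathrm{res}_F(x)$$

is zero. Let $\tilde M$ have diagonal entries $\gamma_{ii}$ and off-diagonal entries $-\gamma_{ij}$. The main theorem of [17] assumes that $\tilde M$ is an M-matrix. For rational $\delta>0$, let $\mathcal N_\delta$ be the class of data, of any dimension, with

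$$l=0,\qquad u=\infty,\qquad \gamma_{ii}=\gamma'_{ii}=1,\qquad \tilde M+\delta I\text{ an M-matrix}.$$

We show that the M-matrix condition is a sharp threshold for decidability.

- If $\tilde M+\delta I$ is an M-matrix for *every* $\delta>0$, conclusiveness is decidable. For systems of equations it is decidable for all $\tilde M$ (Theorem 3.1).
- For each *fixed* $\delta>0$, conclusiveness is undecidable on $\mathcal N_\delta$ (Theorem 5.1).
- Given data in $\mathcal N_\delta$ and a tolerance $\epsilon$ in binary, distinguishing $\mu\ge2\epsilon$ from $\mu\le\epsilon$ is complete for nondeterministic exponential time, NEXP (Theorem 5.3).

Many problems of interval analysis are known to be NP-hard [15]. For linear problems with interval data, such as those in [3], the unknown function has finitely many parameters, so existence is decidable. For square nonlinear systems, the topological degree is a complete test for robust zeros [12].

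The closest earlier undecidability result known to us is due to Franek and Krčál [11]. They ask whether all uniform perturbations, of a given size, of a piecewise linear map into $R^n$ have a zero. Their problem is undecidable on complexes of dimension $2n-2$ with $n>2$ odd, but decidable for square systems. Our systems are square and posed on a box, and the difficulty comes from the fact that $F_i$ cannot depend on $x_j$ when $j\ne i$ and $\gamma_{ij}=0$. For Boolean networks, prescribing such dependencies is known to lead to NEXP-complete fixed point problems [7, 8].

Section 2 collects the results that we use. Section 3 gives the positive results. In Section 4 we encode the word problem of a group in data from $\mathcal N_\delta$, and in Section 5 we draw the consequences.

## 2 Preliminaries and Notations

We write $[A]=([a_{ij}])$, $e=(1,\dots,1)^T$, $s^+=\max\{s,0\}$ and $\mathrm{sat}(s)=\mathrm{median}\{0,1,s\}$. These operations are applied to vectors componentwise, and $\|\cdot\|$ is the maximum norm.

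An M-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. We use the following facts, see [5, 10].

- For $\Gamma\ge0$, the matrix $sI-\Gamma$ is an M-matrix if and only if $s$ exceeds the spectral radius $\rho(\Gamma)$.
- A limit of M-matrices which is not an M-matrix has a nonzero nonnegative left null vector.
- If $A$ has a positive diagonal and its comparison matrix is entrywise at least an M-matrix, then $A$ is a P-matrix. An affine MCP with such a matrix has at most one solution.

The next lemma is the continuation theorem of Leray, Schauder and Browder [9]. Its last sentence follows because connected semialgebraic sets are semialgebraically path connected [6].

**Lemma 2.1.** *Let $Q$ be a compact box, let $U$ be open in $Q$, and let $T:Q\times[a,b]\to Q$ be continuous. Suppose that no $T(\cdot,s)$ has a fixed point on the boundary of $U$ relative to $Q$. Then the fixed point index of $T(\cdot,s)$ on $U$ does not depend on $s$, and it is $1$ for a constant map with value in $U$. If the index is nonzero, then $\{(x,s):x\in U,\ T(x,s)=x\}$ contains a connected set meeting both $s=a$ and $s=b$. If $T$ and $U$ are semialgebraic, this set can be taken to be a semialgebraic path.*

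We also need some group theory. Let $G$ have a finite presentation with letters $\mathcal A$ and nonempty relators $\mathcal R$. We take $\mathcal A$ closed under inversion. We take $\mathcal R$ closed under inversion and cyclic shifts, and containing every $aa^{-1}$.

A *derivation* of a word $w$ is a sequence $w=w_0,w_1,\dots,w_m=\emptyset$ in which each step inserts or deletes a relator. Its *size* is $S=\sum_i|w_i|$. A word has a derivation if and only if it equals $1$ in $G$.

**Theorem 2.2.** *(a) There is a finitely presented group such that the halting problem reduces, by a computable map, to the question whether $w=1$.*

*(b) There is a finitely presented group in which the question whether $w=1$ is NEXP-hard, and every word $w=1$ has a derivation of size $2^{O(|w|)}$.*

Part (a) is the Novikov–Boone theorem [19, Chapter 12].

Part (b) follows from a theorem of Sapir, Birget and Rips [20, Theorem 1.3], which reads as follows. Let a language be accepted by a nondeterministic Turing machine with time function $T$, where $T^4$ is superadditive. Then the language reduces in linear time to the question whether $w=1$ in a finitely presented group with Dehn function equivalent to $T^4$.

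Apply this to a NEXP-complete language, padded and clocked so that $2T(k)\le T(k+1)\le2^{O(k)}$. A word $w=1$ then has a van Kampen diagram with $E=2^{O(|w|)}$ edges. Collapsing the diagram one edge at a time gives a derivation with $O(E)$ words of length $O(E)$.

## 3 Decidable Cases

**Theorem 3.1.** *Suppose that*

*(a) $\tilde M+\delta I$ is an M-matrix for every $\delta>0$, or*

*(b) $l_i=-\infty$ and $u_i=\infty$ for all $i$.*

*Then $\mathcal D$ is conclusive if and only if the problem has a solution in $[z]$ for every affine admissible function. In particular, conclusiveness is decidable in both cases.*

*Proof.* The condition on affine functions is necessary. It is a first-order sentence over the reals, so it is decidable by Tarski's theorem [21]. Assume that it holds, and let $F$ be admissible. Put $\Delta=\mathrm{diag}(\gamma'_{ii})$ and $B_s=s\tilde M+(1-s)\Delta$.

(a) Here $B_s$ is an M-matrix for $0\le s<1$. Put

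$$F^s(x)=sF(x)+(1-s)\bigl(r+\Delta(x-\hat x)\bigr).$$

The box $Q=[z]\cap[l,u]$ is nonempty, so by Brouwer's theorem the problem for $F^s$ with the bounds of $Q$ has a solution $x^s$. Changing one component at a time gives $F^s(x^s)=r+A(x^s-\hat x)$ for some $A\in[A]$ whose comparison matrix is at least $B_s$.

Thus $x^s$ is the unique solution on $Q$ for the affine function $r+A(x-\hat x)$. By assumption this function has a solution in $[z]$ for the bounds $l,u$. That point is also a solution on $Q$, so it equals $x^s$. Hence $x^s$ solves MCP$(l,u,F^s)$, and a cluster point as $s\to1$ solves MCP$(l,u,F)$.

(b) Draw an arc $i\to j$ when $i\ne j$ and $\gamma_{ij}>0$. Let $\mathcal J$ be the set of indices from which a directed path, possibly of length zero, reaches the support of $r$. If we fix $x_j=\hat x_j$ for all $j\notin\mathcal J$, the rows outside $\mathcal J$ vanish. The data restricted to $\mathcal J$ inherit the condition on affine functions. So we may assume that $\mathcal J$ contains all indices.

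If $B_s$ is an M-matrix for all $s<1$, the proof of (a) applies. Otherwise let $s^*\in(0,1)$ be the first value at which it is not. Choose a diagonal sign matrix $\Sigma$ with $\Sigma r=-|r|$. For $s<s^*$ we have $\Sigma B_s\Sigma\in[A]$, so the corresponding zero $\hat x+\Sigma B_s^{-1}|r|$ lies in $[z]$. Passing to a cluster point gives a vector $y$ with $B_{s^*}y=|r|$.

Let $v\ge0$ be a nonzero left null vector of $B_{s^*}$. If $v_i>0$ and $i\to j$, then $v_j>0$. Therefore $0<v^T|r|=v^TB_{s^*}y=0$, a contradiction. □

**Theorem 3.2.** *There is a nondeterministic exponential time algorithm which, given any data $\mathcal D$ and a rational $\epsilon>0$, accepts if $\mu(\mathcal D)\ge2\epsilon$ and rejects if $\mu(\mathcal D)\le\epsilon$. In particular, the data which are not conclusive form a recursively enumerable set.*

*Proof.* Let $\varphi_i(v)=\max_{A\in[A]}(Av)_i$. This function is subadditive. The bounds of Assumption 1.1 are equivalent to $F_i(x)-F_i(y)\le\varphi_i(x-y)$ for all $x,y\in[z]$.

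With $\Lambda=2+\max_i\varphi_i(e)$, the residual of every admissible function is $\Lambda$-Lipschitz. Take a rational grid in $[z]$, of exponential size, which contains $\hat x$ and is $\epsilon/(8\Lambda)$-dense. At each grid point $y$ guess

$$f(y)\in r+\tfrac{\epsilon}{8}\mathbb Z^n\quad\text{with}\quad\|f(y)-r\|\le\Lambda\|y-\hat x\|+\epsilon,$$

where $f(\hat x)=r$. Accept if, for all grid points $x,y$ and all $i$,

$$f_i(x)-f_i(y)\le\varphi_i(x-y)+\epsilon/8\qquad\text{and}\qquad\mathrm{res}_f(y)\ge3\epsilon/2 .$$

If $\mu\ge2\epsilon$, rounding down a nearly extremal $F$ gives an accepted guess.

Conversely, let $f$ be accepted. The functions $\min_y\{f_i(y)+\varphi_i(x-y)\}$ satisfy the required bounds and lie between $f_i-\epsilon/8$ and $f_i$ on the grid. Adding constants from $[0,\epsilon/8]$ gives an admissible $F$ within $\epsilon/8$ of $f$ on the grid. Its residual is at least $5\epsilon/4$ on $[z]$, so $\mu>\epsilon$.

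For the last statement, try all guesses for $\epsilon=1,\frac12,\frac14,\dots$. □

## 4 Encoding of the Word Problem

Fix a presentation of $G$ and a rational $\delta>0$. For each nonempty word $w$ we construct data in $\mathcal N_\delta$ which are conclusive exactly when $w\ne1$.

The data cannot force a variable to respond to another one, since each off-diagonal interval contains $0$. They can, however, hold a variable at its lower bound until other variables are far enough from $\hat x$. We use this to make groups of variables behave like points moving on graphs. Two of the groups, the tapes, each depend on only one outside variable, a head. We can therefore confine each tape to a curve, and a loop which goes out and back along a curve is null-homotopic. This detects trivial words in a free group.

### 4.1 Two graphs

Let $Y$ consist of cycles of length four with a common root, one cycle for each pair $\{a,a^{-1}\}$. Each word spells a closed walk from the root, and the fundamental group of $Y$ is the free group on the letters.

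For words $w',w''$, a *$(w',w'')$-path* is a path with $4|w'|+4|w''|+4$ edges whose vertices carry labels $\lambda_1,\lambda_2$ in the vertex set of $Y$. Both labels rest at the root on the first two and the last two edges. In between, $\lambda_1$ follows $w'$ while $\lambda_2$ rests, and then $\lambda_2$ follows $w''$ while $\lambda_1$ rests.

The graph $X$ has a root $o$ and consists of:

- a $(\emptyset,w)$-path from $o$ to a vertex $c$;
- closed paths at $c$ of types $(a,a)$, $(\omega,\emptyset)$ and $(\emptyset,\omega)$, for all $a\in\mathcal A$ and $\omega\in\mathcal R$;
- two edges $ct$ and $th$, where both labels of the new vertices $t,h$ are the root.

Both graphs are simple and have no triangles. We realize each graph in Euclidean space with its vertices at the unit vectors $e_v$. The labels then extend linearly to continuous maps $\lambda_1,\lambda_2:X\to Y$.

Part (a) of the next lemma is Mihailova's observation [16]. Part (b) uses the device, familiar from Post's correspondence problem [18], of writing a whole derivation as one word.

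**Lemma 4.1.** *(a) If some path in $X$ from $o$ to $t$ is mapped by both $\lambda_1$ and $\lambda_2$ to null-homotopic loops, then $w=1$ in $G$.*

*(b) Let $w$ have a derivation of size $S$, and put $J=4S$. Then there are a walk $y_0,\dots,y_J$ in $Y$ starting at the root and a sequence of $O(S)$ triples $(v,j_1,j_2)$ from $(o,0,0)$ to $(h,0,0)$, all satisfying $\lambda_k(v)=y_{j_k}$ for $k=1,2$. In each step $v$ moves to a neighbor and each $j_k$ changes by at most one. In the steps involving $o$ or $t$, both $j_k$ stay at $0$.*

*Proof.* (a) The two loops represent $(1,w)$ times a product of pairs $(a,a)$, $(\omega,1)$, $(1,\omega)$ and their inverses. In $G\times G$ this has the form $(g,wg)$. If both entries are trivial, then $w=1$.

(b) Let the walk spell $w_0w_1\cdots w_m$, and regard $j_1,j_2$ as pointers into it. Going from $o$ to $c$ moves the second pointer across $w_0$.

For $i=0,\dots,m-1$, move the first pointer across $w_i$ and the second across $w_{i+1}$. Use $(a,a)$-paths for their common letters and one relator path for the inserted or deleted relator. Since $w_m$ is empty, both pointers end at $J$. Return them together to $0$ by traversing $(a,a)$-paths backwards, and then go from $c$ through $t$ to $h$. □

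### 4.2 An auxiliary problem

We introduce $N$ *main variables*:

- one *switch* for each vertex of $X$;
- for $k=1,2$, one switch for each vertex of a copy of $Y$, called *tape $k$*;
- two *heads* $\xi_1,\xi_2$ and three *clocks* $d_0,d_1,d_2$.

Tape $k$ and $d_k$ form *block $k$*. A variable in block $k$ *sees* that block and $\xi_k$. Every other variable sees all main variables.

A switch is *high* if it exceeds $\frac12$, and *steady* if it differs from $\frac14$. The variables make the following *demands*, which are in the spirit of token reconfiguration rules [13].

- **(D1)** A switch demands that all other switches of its graph which are not adjacent to it be steady.
- **(D2)** A switch other than a root demands that it or one of its neighbors be high.
- **(D3)** The switch $v$ of $X$ demands that the switch $\lambda_k(v)$ of tape $k$ be high, for $k=1,2$.
- **(D4)** Each head demands that some switch of $X$ other than $o$ and $t$ be high.

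The demand of a variable is the conjunction of the rules that apply to it. Clocks demand nothing.

**Lemma 4.2.** *Let $w\ne1$ in $G$, let $C\ge1$, and let $g:[0,C]^N\to R^N$ be continuous. Suppose that each $g_i$ depends only on the variables seen by $i$, and is positive wherever the demand of $i$ fails. Then* MCP$(0,Ce,g)$ *has a solution at which $h$ is not high.*

*Proof.* The set on which a demand fails is compact. So the hypotheses survive a sufficiently good uniform approximation of each $g_i$ by a polynomial in the variables seen by $i$. The conclusion passes to limits. We may therefore assume that $g$ is polynomial.

*Positions.* For $Z=X$ or $Z=Y$, let $U_Z$ be the relatively open set of switch vectors in which no two distinct nonadjacent switches are both at least $\frac14$. Call a vector *legal* if (D1) and (D2) hold for each of its positive switches.

At a boundary point of $U_Z$, two nonadjacent switches are at least $\frac14$ and one of them equals $\frac14$. So no boundary point is legal.

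For a legal $x\in U_Z$, the high switches, if there are any, span a vertex or an edge. Define

$$\mathrm{pos}(x)=\frac{\sum_v(x_v-\frac12)^+e_v}{\sum_v(x_v-\frac12)^+}\in Z,$$

and let $\mathrm{pos}(x)$ be the root if no switch is high. In the latter case (D2) forces all switches except the root to vanish, so the position is the root at all nearby legal vectors as well. Hence $\mathrm{pos}$ is continuous on the legal vectors in $U_Z$.

*The tapes.* Write $b$ for the variables of block $k$ and $g_b$ for their rows. Consider the maps

$$b\mapsto s\cdot\mathrm{median}\{0,Ce,b-g_b(b,\xi_k)\},\qquad 0\le s\le1,\quad0\le\xi_k\le C. \tag{4.1}$$

At a fixed point, $b_i>0$ implies $g_i\le0$, so the demand of $i$ holds. All fixed points are therefore legal.

Deforming to $s=0$ shows that the index on $U_Y\times[0,C]$ is $1$. Now put $s=1$ and apply Lemma 2.1 with parameter $\xi_k$. We obtain a semialgebraic path

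$$\tau\mapsto(\beta_k(\tau),\eta_k(\tau)),\qquad0\le\tau\le C,\qquad\eta_k(0)=0,\quad\eta_k(C)=C.$$

The vector $\beta_k(\tau)$ solves the complementarity conditions of block $k$ for $\xi_k=\eta_k(\tau)$, and its switches form a legal vector in $U_Y$.

*The reduced problem.* Substitute $(\beta_k(\tau_k),\eta_k(\tau_k))$ for block $k$ and its head, and pair the row of $\xi_k$ with $\tau_k\in[0,C]$. This gives an MCP in the switches of $X$ and in $d_0,\tau_1,\tau_2$. Each of its solutions yields a solution of the full problem, because $\eta_k$ preserves both endpoints.

Apply Lemma 2.1 with parameter $s$ to the analogue of (4.1) for the reduced problem, with the switches restricted to $U_X$. We get a path from the zero vector to a solution. Along it, each positive switch has its demand fulfilled, and $\tau_k>0$ implies (D4). Let $p$ denote the position in $X$ along this path.

Suppose that $h$ is high at the end. Then $p$ must pass through $t$. Restrict the path so that it ends at the first time with $p=t$ and begins at the last earlier time with $p=o$. Some switch of $X$ is high throughout this part. This includes its initial time, since otherwise $p$ would remain at $o$ a little longer. At the two ends only $o$, respectively only $t$, is high. By (D4), $\tau_1=\tau_2=0$ at both ends.

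The position $q_k$ of tape $k$ is a continuous function of $\tau_k\in[0,C]$. It therefore describes a null-homotopic loop in $Y$. By (D3), the points $q_k$ and $\lambda_k(p)$ both lie in the vertex or edge spanned by the high switches of tape $k$. The straight-line homotopy between the loops $q_k$ and $\lambda_k(p)$ thus stays in $Y$.

Hence both loops $\lambda_k(p)$ are null-homotopic. Lemma 4.1(a) gives $w=1$, a contradiction. □

For the converse we express the demands numerically. Each demand is a conjunction of clauses, and each clause is a disjunction of conditions "$x_j$ is high" or "$x_j$ is steady". Give these conditions the values

$$\mathrm{sat}\bigl(4|x_j-\tfrac14|-1\bigr)\qquad\text{and}\qquad\mathrm{sat}\bigl(8|x_j-\tfrac14|\bigr), \tag{4.2}$$

respectively. The value of a clause is $\mathrm{sat}$ of the sum of the values of its conditions. If the demand of $i$ has $m$ clauses, with values $c_1,\dots,c_m$, put

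$$D_i(x)=\mathrm{sat}(1-m+c_1+\dots+c_m). \tag{4.3}$$

For $x\ge0$ we have $D_i(x)=D_i(\mathrm{sat}(x))$, and $D_i(x)=0$ wherever the demand fails. For clocks, $D_i=1$.

Call a demand *firm* at $x$ if each clause contains a condition "high" with $x_j=1$ or a condition "steady" with $x_j\in\{0,1\}$. In that case $D_i=1$ within distance $\frac18$ of $x$.

The next lemma moves the solution along a prescribed path, an idea that goes back to the lower bounds for Brouwer fixed points in [14].

**Lemma 4.3.** *Let $w$ have a derivation of size $S$. Then there are continuous piecewise affine functions $f_i$ on $[0,1]^N$, each depending only on the variables seen by $i$, with the following property. For all $K,\kappa>0$ and*

$$g_i=K(1-D_i)+\mathrm{median}\{-D_i,D_i,\kappa f_i\}, \tag{4.4}$$

*every solution of* MCP$(0,e,g)$ *has $x_h=1$. The $f_i$ have Lipschitz constants $O(S)$. Their pieces are given, and delimited, by affine functions whose coefficients are rationals with $O(1+\log S)$ bits.*

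*Proof.* Take the walk and the triples of Lemma 4.1(b). Define a polygonal path $\psi$ of tape vectors on $[-J,J]$ by its vertices

$$\psi(-J)=0,\qquad\psi(j)=e_{y_j}\quad(0\le j\le J),\qquad\psi(j+\tfrac12)=e_{y_j}+e_{y_{j+1}}\quad(0\le j<J).$$

Along $\psi$ the demand of every positive switch is firm. Put $\pi^k(d)=\psi((2d-1)J)$ for $k=1,2$ and $0\le d\le1$.

Next we define a polygonal path $\pi^0$ for all variables except the clocks. Along it, tape $k$ always equals $\psi(J\xi_k)$. Start with the heads and the switches of $X$ at $0$, and raise the switch $o$ to $1$. For each step $(v,j)\to(v',j')$, where $j=(j_1,j_2)$, add four segments:

1. move $J\xi$ from $j$ to $(j+j')/2$;
2. raise the switch $v'$ to $1$;
3. lower the switch $v$ to $0$;
4. move $J\xi$ to $j'$.

Parametrize the $O(S)$ segments by equal subintervals of $[0,1]$.

Again the demand of every positive variable is firm. For (D1) and (D2), a non-root switch moves only while a neighbor equals $1$ and the other switches of its graph vanish. The same holds for a root, except when it is first raised and all the others vanish. For (D3), the switch $y_{j_k}$ of tape $k$ equals $1$ while $|J\xi_k-j_k|\le\frac12$. For (D4), the heads vanish in the steps involving $o$ or $t$.

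For a switch $i$ of tape $k$, put $f_i=x_i-\pi^k_i(d_k)$. For a head or a switch of $X$, put $f_i=x_i-\pi^0_i(d_0)$. Writing $x^{(k)}$ for the variables on which $\pi^k$ is defined, put

$$f_{d_k}=8\|x^{(k)}-\pi^k(d_k)\|+d_k-\tfrac12(1+\xi_k)\qquad(k=1,2),$$

$$f_{d_0}=8\|x^{(0)}-\pi^0(d_0)\|+d_0-1 .$$

The statements on dependence, Lipschitz constants and coefficients follow from these formulas.

Let $x$ be a solution. By (4.4), $f_i>0$ implies $g_i>0$, and $g_i$ has the sign of $f_i$ when $D_i=1$. So for a variable with $f_i=x_i-\pi_i$ we have

$$\pi_i=0\ \text{ or }\ D_i(x)=1\quad\Longrightarrow\quad x_i=\pi_i. \tag{4.5}$$

Let $k\in\{1,2\}$. If $d_k=0$, then tape $k$ vanishes by (4.5), and $f_{d_k}<0$, which is impossible at a lower bound. Thus $d_k>0$ and $f_{d_k}\le0$, which gives $\|x^{(k)}-\pi^k(d_k)\|\le\frac18$. Firmness and (4.5) now give $x^{(k)}=\pi^k(d_k)$. The row of the clock then forces $d_k=\frac12(1+\xi_k)$. Hence tape $k$ equals $\psi(J\xi_k)$.

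If $d_0=0$, then (4.5) and the last conclusion give $x^{(0)}=\pi^0(0)$ and $f_{d_0}=-1$, which is impossible. Thus $f_{d_0}\le0$ and $\|x^{(0)}-\pi^0(d_0)\|\le\frac18$. By firmness and (4.5), the heads and the switches of $X$ agree with $\pi^0(d_0)$. Then the tapes agree too. Hence $f_{d_0}=d_0-1$, which forces $d_0=1$ and $x_h=1$. □

### 4.3 Construction of the data

It remains to impose the demands by bounds on difference quotients. Put

$$K=2N+1,\qquad C=K+1,\qquad\Omega=2N+8NC,$$

and let $L$ be the least integer with $(1+\delta)^{2L}>\Omega$.

We take $l=0$, $u=\infty$ and $\gamma_{ii}=\gamma'_{ii}=1$. Off-diagonal constants which are not mentioned are zero. Each main variable has $[z_i]=[0,C]$ and $\hat x_i=\frac14$.

A *gate* has a bias $b$ and weights $c_j\ge0$ on its inputs, which are main variables or outputs of earlier gates. It consists of two new variables, $x_\alpha$ and the output $x_p$, with the data

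$$\hat x_\alpha=1+|b|+C\sum_jc_j,\qquad[z_\alpha]=[0,\hat x_\alpha],\qquad r_\alpha=\hat x_\alpha-1+b,\qquad\gamma_{\alpha j}=c_j,$$

$$\hat x_p=0,\qquad[z_p]=[0,1],\qquad r_p=\hat x_\alpha-1,\qquad\gamma_{p\alpha}=1 .$$

Every admissible $F$ has the form $F_\alpha=x_\alpha-1+\phi$ and $F_p=x_p-\chi(x_\alpha)$ in these rows. Here $\phi$ is a continuous function of the inputs, $\chi$ is continuous, and

$$|\phi-b|\le\sum_jc_j|x_j-\hat x_j|,\qquad\chi(x_\alpha)\le1-x_\alpha .$$

Given the inputs, the two complementarity conditions have the unique solution $x_\alpha=(1-\phi)^+$, $x_p=\chi(x_\alpha)^+$. It lies in $[z_\alpha]\times[z_p]$ and satisfies

$$0\le x_p\le\mathrm{sat}(\phi)\le\mathrm{sat}\Bigl(b+\sum_jc_j|x_j-\hat x_j|\Bigr). \tag{4.6}$$

The admissible choice $\chi(x_\alpha)=1-x_\alpha$ gives $x_p=\mathrm{sat}(\phi)$.

**Procedure 4.4.** (Construction of $\mathcal D_w$)

**Step 1.** (Values) For each main variable $j$, add a gate with bias $\frac14$ and weight $1$ on $x_j$.

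**Step 2.** (Demands) Add a gate for each expression (4.2), for each clause, and for each expression (4.3), with the biases and weights occurring there.

**Step 3.** (Delays) Follow each gate of Step 1 and each gate for (4.3) by a chain of $L$ gates with bias $0$ and weight $1$. Call the final outputs $P_j$ and $E_i$, respectively.

**Step 4.** (Main rows) For each main variable $i$, put $r_i=K+\frac14$ and $\gamma_{i,E_i}=C$. Put $\gamma_{i,P_j}=2$ for each $j$ seen by $i$.

**Step 5.** (Last row) Add a variable $x_n$ with $[z_n]=[0,\frac12]$ and $\hat x_n=r_n=0$. Put $\gamma_{n,H}=1$, where $H$ is the output of the gate for "$x_h$ is high".

**Theorem 4.5.** *For a fixed presentation and a fixed $\delta$, the data $\mathcal D_w$ belong to $\mathcal N_\delta$ and are computable from $w$ in polynomial time. Moreover, there is a polynomial $q$ such that:*

*(a) if $w\ne1$ in $G$, then $\mathcal D_w$ is conclusive;*

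*(b) if $w$ has a derivation of size $S$, then $\mu(\mathcal D_w)\ge2^{-q(|w|+\log S)}$.*

*Proof.* We have $N=O(|w|)$ and $L=O(\log N)$, so the construction takes polynomial time.

Put $\Gamma=I-\tilde M$ and $\rho=\rho(\Gamma)$. We must show $\rho<1+\delta$, and may assume $\rho\ge1$. In the weighted digraph of $\Gamma$, every cycle contains a main variable. A walk from a main variable to the next main variable has length at least $2L$. Since a demand contains at most $N$ conditions, the total weight of these walks from any main variable is at most $\Omega$.

Let $v\ge0$ be an eigenvector for $\rho$. It cannot vanish on all main variables, because the rest of the digraph is acyclic. Choose a main variable $i$ with $v_i$ largest. Expanding $\Gamma v=\rho v$ along the walks gives $v_i\le\Omega\rho^{-2L}v_i$. Hence $\rho<1+\delta$.

(a) Let $F$ be admissible. Solve the gates successively as continuous functions of the main variables, and substitute them into the main rows. This gives a continuous $g$ on $[0,C]^N$ in which $g_i$ depends only on the variables seen by $i$.

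Induction using (4.6) gives $0\le P_j\le1$ and $0\le E_i\le D_i(x)$. By Step 4,

$$g_i(x)\ge x_i+K-2N-CE_i\ge x_i+1-CD_i(x).$$

So $g_i>0$ wherever the demand of $i$ fails, and also wherever $x_i=C$.

Lemma 4.2 gives a solution of MCP$(0,Ce,g)$ with $x_h\le\frac12$. None of its components equals $C$, so it also solves the main rows with $u=\infty$. By (4.6), $H=0$ at this point. Thus $x_n=0$ solves the last row, and we have a solution in $[z]$.

(b) In every gate choose $\chi(x_\alpha)=1-x_\alpha$. Choose $\phi=x_j$ in the gates of Step 1, and $\phi=b+\sum_jc_j|x_j-\hat x_j|$ in the others. Take the functions $f_i$ of Lemma 4.3, and let $1/\kappa=O(S)$ be an integer bound on their Lipschitz constants. For the main rows and the last row put

$$F_i=x_i-P_i+K(1-E_i)+\mathrm{median}\{-E_i,E_i,\kappa f_i(P)\},\qquad F_n=x_n-H .$$

At $\hat x$ all outputs vanish, so $F_i(\hat x)=K+\frac14$. The Lipschitz constant of $F_i$ is at most $2$ in each $P_j$ and at most $C$ in $E_i$. Hence $F$ is admissible.

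Suppose that there is a solution in $[z]$. The gates give $P_i=\mathrm{sat}(x_i)$ and $E_i=D_i(P)$, so $F_i=x_i-P_i+g_i(P)$ with $g$ from (4.4). Therefore:

- $g_i(P)\ge0$ if $x_i=0$;
- $g_i(P)=0$ if $0<x_i\le1$;
- $g_i(P)<0$ if $x_i>1$.

Thus $P$ solves MCP$(0,e,g)$. Lemma 4.3 gives $P_h=1$, so $H=1$ and $F_n\le-\frac12$. This is impossible at a solution. Hence $\min_{[z]}\mathrm{res}_F>0$.

Finally, $\mathrm{res}_F=\max_i|\min\{x_i,F_i(x)\}|$ is piecewise affine. By Lemma 4.3 and the formulas above, its pieces and the inequalities delimiting them have coefficients of bit size polynomial in $|w|+\log S$. The minimum is attained at a vertex of one of these polytopes, which solves $n$ independent linear equations with such coefficients. By Cramer's rule, the minimum is a rational number of polynomial bit size, whatever the number of pieces. Since it is positive, (b) follows. □

## 5 Limits of Validation

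### 5.1 Application to exact validation

**Theorem 5.1.** *For every rational $\delta>0$, it is undecidable whether data in $\mathcal N_\delta$ are conclusive. More precisely, the conclusive data in $\mathcal N_\delta$ form a $\Pi^0_1$-complete set.*

*Proof.* The complement is recursively enumerable by Theorem 3.2. By Theorem 4.5, $\mathcal D_w$ fails to be conclusive exactly when $w=1$ in $G$. With the group of Theorem 2.2(a), this reduces the halting problem to the complement. □

**Corollary 5.2.** *Consider any algorithm which receives only the data, may run forever, and certifies a solution in $[z]$ only when every admissible function has one. For every rational $\delta>0$, there are infinitely many conclusive data in $\mathcal N_\delta$ which it never certifies.*

*Proof.* Otherwise the conclusive data in $\mathcal N_\delta$ and their complement would both be recursively enumerable, contradicting Theorem 5.1. □

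### 5.2 Application to validation with a tolerance

In practice a point is accepted once its residual is small, as in the stopping criterion of [17]. By Theorem 3.2, a tolerance with a gap restores decidability. The next result shows that the complexity class in that theorem is the right one.

**Theorem 5.3.** *Fix a rational $\delta>0$. Given $\mathcal D\in\mathcal N_\delta$ and a rational $\epsilon>0$ in binary, it is NEXP-complete to distinguish $\mu(\mathcal D)\ge2\epsilon$ from $\mu(\mathcal D)\le\epsilon$. It is NEXP-hard even to distinguish $\mu(\mathcal D)\ge2\epsilon$ from $\mu(\mathcal D)=0$. In particular, no polynomial time algorithm computes $\mu(\mathcal D)$ with error less than $\epsilon$.*

*Proof.* Membership in NEXP is Theorem 3.2.

For hardness take the group of Theorem 2.2(b). Every word $w=1$ has a derivation with $\log S=O(|w|)$. By Theorem 4.5 there is a polynomial $q'$ with integer coefficients such that $\mu(\mathcal D_w)\ge2^{-q'(|w|)}$ if $w=1$, while $\mu(\mathcal D_w)=0$ otherwise. With $\epsilon=2^{-q'(|w|)-1}$, the map $w\mapsto(\mathcal D_w,\epsilon)$ is a polynomial time reduction.

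The last statement follows because P $\ne$ NEXP by the time hierarchy theorem. □

### 5.3 Concluding remarks

Under the M-matrix hypothesis of [17], and also in its singular limit, an affine function witnesses every failure of the data to guarantee a solution. Arbitrarily close to that hypothesis, no validation test based on the data alone is complete. By Theorem 3.1(b), the bound constraints are essential for this effect.

The results do not restrict methods which evaluate a particular $F$ at further points. The dimension of $\mathcal D_w$ grows with $w$, and we do not know whether undecidability holds in a fixed dimension or for a fixed bandwidth. The proof also uses the bounds of Assumption 1.1 at all pairs of points, to keep each tape independent of the variables it does not see. It does not settle the variant in which they are required only at the pairs attached to $\hat x$ in [17].
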